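# Sparse-view Poisson tomography of piecewise smooth images: minimax rates for equispaced, fixed and adaptive views

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the log-linear Poisson model of planar parallel-beam tomography with total dose $N$ and $m\le N^{1/4}$ views. The image is $C^2$ apart from jumps, bounded away from zero, across a bounded number of closed $C^2$ curves. The curves have reach bounded below and may cross transversally in pairs. Up to powers of $\log N$, the minimax mean squared error is $N^{-2/5}+m^{-2}$ for equispaced views, $N^{-2/5}+m^{-3}$ for the best views chosen in advance, and $N^{-2/5}+m^{-4}$ for the best sequentially chosen views. An explicit deterministic set of angles attains the second rate, and two rounds of measurement attain the third. The estimators are defined by weighted score constraints whose levels do not depend on the image. We make no claim about their computational cost.

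**Keywords and phrases:** Poisson regression, weighted score, image reconstruction, sparse-view tomography, minimax rate, sequential design.

## 1. Introduction

Jia, Xie and Xu [12] estimate a sparse log-linear Poisson model by weighting its score, so that the penalty level can be set without knowing the intensities. Their application is tomography: they reconstruct a head phantom from counts recorded in 180 equispaced views. Their error bound rests on a restricted eigenvalue condition, which is not verified for this design. It therefore does not say how many views an image needs, or which views should be taken.

With complete angular data the accuracy is well understood. Candès and Donoho [6] showed that for $C^2$ images with a $C^2$ edge, observed in white noise of level $N^{-1/2}$, the minimax mean squared error is $N^{-2/5+o(1)}$. See also [15], and [8] for functions of bounded variation.

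Less is known for $m$ views. Sobolev estimates [17] give a squared error of nearly $m^{-1}$ for images with edges. The compressed sensing theory of Alberti, Felisi, Santacesaria and Trapasso [1] gives $m^{-1/2}$, up to logarithms, for such images and random views. For homogeneous convex bodies and exact equispaced data, Longinetti [16] obtained $m^{-2}$. Rules for choosing views sequentially have been proposed and tested [2, 5], and sequential design is known to improve rates when an image is sampled pointwise [14]. To our knowledge, neither the minimax dependence on $m$ nor the gain from sequential design has been determined for tomography of piecewise smooth images.

We consider the following model. The image $u^*$ vanishes outside the unit disc. A view has a direction $\theta_k$ and a dose $I_k$, and yields a Poisson process on $[-1,1]$ with intensity

$$
I_k\exp\{-R_{\theta_k}u^*(t)\},\qquad R_\theta u(t)=\int u(t\theta+s\theta^\perp)\,ds. \tag{1.1}
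$$

This is a continuous version of the imaging model in [12]. There are at most $m$ views, and $\sum_k I_k\le N$. We compare three kinds of design.

- The *equispaced* design has angles $\pi k/m$ and doses $N/m$.
- A *fixed* design has arbitrary directions and doses, possibly random, chosen before any data are seen.
- An *adaptive* design may choose each direction and dose from the earlier observations.

For the piecewise $C^2$ images of Section 3 and $m\le N^{1/4}$, we prove the following rates, up to powers of $\log N$.

| Design | Minimax mean squared error | Views needed for the rate $N^{-2/5}$ |
|---|---|---|
| Equispaced | $N^{-2/5}+m^{-2}$ | $N^{1/5}$ |
| Best fixed | $N^{-2/5}+m^{-3}$ | $N^{2/15}$ |
| Best adaptive | $N^{-2/5}+m^{-4}$ | $N^{1/10}$ |

Each exponent has its own cause. Equispaced views miss a ripple on a circular edge. Every fixed design misses some small displacement of a straight edge, which the smooth background can imitate. Adaptive designs are limited only by the smooth background.

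Several ingredients have earlier sources. Locating a jump from local integrals is Harten's subcell resolution [11]; see [3] for the one-dimensional Fourier problem. The special role of rays tangent to an edge is due to Quinto [18]. Our second round uses importance sampling in the spirit of [4, 7], together with the projection energy argument of [13]. The symmetry behind the equispaced lower bound is classical [10].

Section 2 defines the designs and estimators. Section 3 states the conditions and upper bounds, and Section 4 the lower bounds. Section 5 concludes, and all proofs are in Appendix A.

### Notations and definitions

We identify a direction $\theta$ with its angle in $[0,\pi)$. The Fourier transform is $\hat g(\xi)=\int g(x)\exp(-i\xi\cdot x)\,dx$, so that $\widehat{R_\theta g}(\sigma)=\hat g(\sigma\theta)$. The symbol $\hat u$ is reserved for an estimator. For a set $\Gamma$, its closed $t$-neighbourhood is $\Gamma^t$.

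Put $L=\lceil\log^2N\rceil$. Positive constants $c,C$ depend only on the class parameter $\rho$ of Section 3. We always assume that $N$ exceeds a constant depending on $\rho$. A quantity is *negligible* if it is at most $C\exp(-cL)$. It remains so after multiplication by a fixed power of $N$.

**Definition 1.1 (Reach [9]).** A curve has reach at least $\rho$ if every point at distance less than $\rho$ from it has a unique nearest point on it.

For a simple closed $C^2$ curve in the unit disc with this property, the length is at most $C$. Within distance $\rho/2$ of the curve, the signed distance function is $C^2$, with unit gradient and Hessian bounded by $2/\rho$.

## 2. Weighted score method for sparse views

### 2.1. The weighted score revisited

In [12], each residual $y-\mu$ is divided by $\sqrt\mu$, and the penalty level dominates the supremum norm of the resulting score at the truth. We keep the second principle but change the weights, since dividing by $\mu$ makes the residual nearly linear in the image.

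Split $[-1,1]$ into $\lceil 2N^{2/3}\rceil$ bins of equal width $\tau$. On a bin where view $k$ records $y$ photons, put

$$
Z_k=\log(I_k\tau)+\gamma_E-\sum_{i=1}^{y}\frac1i,
$$

where $\gamma_E$ is Euler's constant. Put $Z_k=0$ outside $[-1,1]$. Then $Z_k-R_{\theta_k}u$ is a bias-corrected version of $\log(\mu/y)\approx(\mu-y)/\mu$. Given filters $\psi_k$, define the *weighted score*

$$
S(u)(x)=\sum_k\{(Z_k-R_{\theta_k}u)*\psi_k\}(\theta_k\cdot x),\qquad |x|\le2. \tag{2.1}
$$

As in [8], we use bounds on such statistics as constraints. To *select* an image from a class, we take the first member of a fixed $L^2$-dense sequence in the class that meets the constraints, or zero if there is none.

### 2.2. Equispaced and graded views

Let $\omega_0$ be the density of the mean of $L$ independent uniform variables on $[-1,1]$, and put $\omega(t)=\frac83\omega_0(2t)-\frac13\omega_0(t)$. This kernel is even, is supported in $[-1,1]$, and has integral one and second moment zero. Moreover,

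$$
\|\omega\|_1\le2,\qquad |\hat\omega(\xi)|\le2\min\{1,(2L/|\xi|)^L\}. \tag{2.2}
$$

Let $\mathcal E$ consist of the unit vectors with angles $0,\pi/3,2\pi/3$. For $e\in\mathcal E$ and scales $w\le r$, define

$$
K_e(x)=\frac1{rw}\,\omega\Big(\frac{x\cdot e}r\Big)\omega\Big(\frac{x\cdot e^\perp}w\Big),\qquad
\Pi_e=\Big\{\xi:|\xi\cdot e|\le\frac{6L}r,\ |\xi\cdot e^\perp|\le\frac{6L}w\Big\}.
$$

Given an integer-valued function $q$, let $S_e$ be the score (2.1) with filters

$$
\hat\psi_k(\sigma)=\frac{|\sigma|}{2q(\sigma)}\hat K_e(\sigma\theta_k)\,
1\Big\{\sigma\theta_k\in\Pi_e,\ \theta_k\in\frac{\pi}{q(\sigma)}\mathbb Z\Big\}. \tag{2.3}
$$

For the equispaced design, take $r=w=\max\{45L/m,N^{-1/5}\}$ and $q\equiv m$.

For the *graded design*, take $r=\max\{L^2/m,N^{-2/15}\}$ and $w=r^{3/2}$. Let $q(\sigma)$ be the smallest power of two that is at least $\max\{5|\sigma|,L\}$. Divide the dose equally among the directions

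$$
\Theta=\bigcup_{e\in\mathcal E}\ \bigcup_{1\le 2^j\le90L/w}
\Big\{\theta\in\frac{\pi}{2^j}\mathbb Z:\ |\theta\cdot e|\le\frac{60L}{r2^j}\Big\}. \tag{2.4}
$$

These are equispaced grids, refined successively around three directions.

For both designs, select $\hat u$ subject to

$$
\max_{e\in\mathcal E}\|S_e(u)\|_\infty\le\lambda,\qquad \lambda=L^4w^2/r. \tag{2.5}
$$

### 2.3. Two rounds of views

First use the graded design with dose $N/2$, but with $r=\max\{2L^2/m,N^{-1/10}\}$ and $w=r^{3/2}$. Select $\tilde u$ subject to (2.5), and let $\tilde\Gamma$ be its edge set. Put

$$
\varepsilon=L^6r^2,\qquad W=9L/\varepsilon,\qquad U=\tilde\Gamma^{43\varepsilon},\qquad m_2=\lceil1/r\rceil .
$$

Divide the remaining dose equally among the $m_2$ directions that Lemma 3.6 provides for $U$.

Let $K'_e$ be the kernel $K_e$ with both scales equal to $\varepsilon$. Let $\chi$ be the uniform density on the centred disc of radius $40\varepsilon$, and put $\Psi_e=K'_e-K'_e*\chi$. Let $S'_e$ be the score of the second round with filters $\psi_k=R_{\theta_k}\Psi_e/m_2$. Select $\hat u$ subject to both (2.5) and

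$$
\max_{e\in\mathcal E}\|S'_e(u)\|_\infty\le\lambda',\qquad\lambda'=L^2\varepsilon^2. \tag{2.6}
$$

All three procedures simply return zero if $r>L^{-7}$. The lemmas about them assume $r\le L^{-7}$ and $m\le N^{1/4}$.

## 3. Bounds on $\|\hat u-u^*\|_2$

Fix $\rho\in(0,\rho_0]$, where $\rho_0$ is a small absolute constant. We consider images

$$
u=f_0+\sum_{j=1}^Jf_j1_{B_j},\qquad 0\le J\le1/\rho,
$$

with edge set $\Gamma(u)=\bigcup_j\partial B_j$.

**Condition (I).** *Each $f_j$ vanishes outside the unit disc, and $\|f_j\|_{C^2(\mathbb R^2)}\le1/\rho$. Each $B_j$ is the interior of a simple closed $C^2$ curve in the unit disc with reach at least $\rho$.*

**Condition (II).** *No disc of radius $\rho$ meets three of the curves. At any two points on different curves that are within distance $\rho$, the tangent lines make an angle of at least $\rho$.*

**Condition (III).** *$|f_j|\ge\rho$ on $\partial B_j$ for every $j\ge1$.*

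Let $\mathcal F_0$ be the class defined by Conditions (I) and (II). Let $\mathcal F\subset\mathcal F_0$ be the class defined by all three.

**Remark 3.1.** With $J=1$, Condition (I) describes the usual cartoon images. Head phantoms are built as finite linear combinations of indicators of ellipses. Such an image inside the open unit disc belongs to $\mathcal F$ for some $\rho$ whenever its ellipses meet only transversally and in pairs.

We begin with a deterministic bound. It shows that averages over $r\times w$ rectangles locate edges much more accurately than either side length suggests.

**Theorem 3.2.** *Let $u,u'\in\mathcal F_0$, $h=u-u'$, $\Gamma=\Gamma(u)\cup\Gamma(u')$ and $0<w\le r\le c$. If $|h|\le\eta$ outside $\Gamma^{3r}$, then*

$$
\|h\|_2^2\le C\Big(\eta^2+r\eta+r^3+w^2+\sum_{e\in\mathcal E}\int_{\Gamma^{203r}}|h*K_e|\Big). \tag{3.1}
$$

The next lemma shows that the graded design determines these averages with a number of views governed by the *long* side $r$.

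**Lemma 3.3.** *The set (2.4) has at most $L^2/r$ elements. For the equispaced and graded designs, and for $u,u'\in\mathcal F_0$, the function*

$$
S_e(u')-S_e(u)-(u-u')*K_e
$$

*is uniformly negligible on $|x|\le2$.*

In particular, all three procedures use at most $m$ views. Their constraint levels are valid for every image in the class.

**Lemma 3.4.** *Let $u^*\in\mathcal F_0$. Outside an event of negligible probability, $\max_e\|S_e(u^*)\|_\infty\le\lambda/2$. In the two-round procedure, also $\max_e\|S'_e(u^*)\|_\infty\le\lambda'/2$.*

The second round needs two more facts. The first confines the edges to a thin tube.

**Lemma 3.5.** *If $u,u'\in\mathcal F$ and $\|u-u'\|_2\le c$, then every point of $\Gamma(u)$ is within $C\|u-u'\|_2^{4/3}$ of $\Gamma(u')$.*

The second says that about $\varepsilon^{-1/2}$ well-chosen views resolve the contents of a tube of width $\varepsilon$.

**Lemma 3.6.** *For every $\tilde u\in\mathcal F_0$ there are directions $\theta_1,\dots,\theta_{m_2}$ such that every $g\in L^2$ supported in $U$ satisfies*

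$$
\int_{|\xi|\le W}|\hat g|^2\le\|g\|_2^2+\frac{4\pi^2W}{m_2}\sum_{k=1}^{m_2}\|R_{\theta_k}g\|_2^2. \tag{3.2}
$$

Together these results give the upper bounds. We have not optimized the power of $L$.

**Theorem 3.7 (Finite-sample).** *Let $1\le m\le N^{1/4}$.*

*(i) With the equispaced design and selection from $\mathcal F_0$,*
$$\sup_{u^*\in\mathcal F_0}\mathbb E\|\hat u-u^*\|_2^2\le CL^{36}(N^{-2/5}+m^{-2}).$$

*(ii) With the graded design and selection from $\mathcal F_0$,*
$$\sup_{u^*\in\mathcal F_0}\mathbb E\|\hat u-u^*\|_2^2\le CL^{36}(N^{-2/5}+m^{-3}).$$

*(iii) With the two-round design and selection from $\mathcal F$,*
$$\sup_{u^*\in\mathcal F}\mathbb E\|\hat u-u^*\|_2^2\le CL^{36}(N^{-2/5}+m^{-4}).$$

## 4. Lower bounds

Let $\mathcal R_{\rm eq}$, $\mathcal R_{\rm fix}$ and $\mathcal R_{\rm ad}$ denote the infimum of $\sup_{u^*\in\mathcal F}\mathbb E\|\hat u-u^*\|_2^2$ over all estimators and all designs of the indicated kind. Thus $\mathcal R_{\rm eq}\ge\mathcal R_{\rm fix}\ge\mathcal R_{\rm ad}$.

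**Theorem 4.1.** *For $1\le m\le N^{1/4}$,*

$$
\mathcal R_{\rm eq}\ge cm^{-2},\qquad
\mathcal R_{\rm fix}\ge cL^{-7}m^{-3},\qquad
\mathcal R_{\rm ad}\ge cL^{-5}m^{-4}+c(N\log N)^{-2/5}.
$$

*These bounds already hold for images with at most one edge curve.*

Theorems 3.7 and 4.1 give the main result.

**Corollary 4.2.** *Under Conditions (I)–(III), for $1\le m\le N^{1/4}$ and up to powers of $\log N$,*

$$
\mathcal R_{\rm eq}\asymp N^{-2/5}+m^{-2},\qquad
\mathcal R_{\rm fix}\asymp N^{-2/5}+m^{-3},\qquad
\mathcal R_{\rm ad}\asymp N^{-2/5}+m^{-4}.
$$

*The first two statements also hold without Condition (III).*

**Remark 4.3.** Up to logarithms, randomizing a fixed design gains nothing over (2.4), and further rounds gain nothing over two. The range $m\le N^{1/4}$ contains all three points at which the dose term takes over.

## 5. Conclusion

For the piecewise $C^2$ images of Section 3, we have determined how the minimax error depends on the dose and the number of views, up to logarithms. Equispaced scanning is polynomially suboptimal among fixed designs, and one round of feedback gives a further polynomial gain. We have not determined the logarithmic factors or given an efficient algorithm for the selection step. We also do not know whether the adaptive rate holds without Condition (III).

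## Appendix A: Proofs

### Proof of Theorem 3.2

*Step 1: exceptional points.* Call a point exceptional if it is within $300r$ of two curves of the same image. We first show that these points are covered by at most $C$ discs of radius $Cr$.

Let $d$ be the signed distance to one curve, and follow another curve of the same image. By Condition (II), on each component of $\{|d|<\rho/2\}$ the function $d$ is monotone, with absolute slope between $\sin\rho$ and $1$. Each component therefore has length at least $\rho$, so there are at most $C$ of them. In each component, $\{|d|\le600r\}$ is an arc of length at most $Cr$. This proves the covering claim.

*Step 2: the other points.* The complement of $\Gamma^{3r}$ contributes at most $C\eta^2$ to $\|h\|_2^2$. Let $x\in\Gamma^{3r}\setminus\Gamma$ be non-exceptional.

At most two curves pass within $300r$ of $x$. For each of their signed distances $d$, at most one $e\in\mathcal E$ has $|e\cdot\nabla d(x)|<1/2$. We can therefore choose $e$ with $|e\cdot\nabla d|\ge1/3$ for both curves, throughout the disc of radius $300r$ about $x$.

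The segment $\Sigma=\{x+te:|t|\le200r\}$ meets $\Gamma$ in at most two points. It meets $\Gamma^{3r}$ in total length at most $36r$. Call a component of $\Sigma\setminus\Gamma$ long if its length is at least $50r$.

A long component contains two points outside $\Gamma^{3r}$ that are at least $10r$ apart. The second derivative of $h$ is bounded along it. Comparison with the affine interpolant at these two points gives

$$
|h|\le C(\eta+r^2)\quad\text{on long components.} \tag{A.1}
$$

Points $x$ whose own component is long thus contribute at most $C(\eta^2+r^4)$.

Suppose instead that the component $T$ containing $x$ is short. Both its endpoints then lie on $\Gamma$. The other two components are long, and the endpoints of $\Sigma$ are at least $50r$ from $\Gamma$. For $|s|\le w$ and $|z|\le r$, put

$$
G(s,z)=\int_{-200r}^{200r}h\{x+se^\perp+(t+z)e\}\,dt .
$$

The endpoints of integration stay in smooth regions, so $|\partial_z^3G|\le C$. Over $|s|\le w$, the two curves are graphs with bounded first and second derivatives, so $|\partial_s^2G(s,0)|\le C$.

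Average $G$ against the two factors of $K_e$, first in $z$ and then in $s$. Since the first two moments of $\omega$ vanish,

$$
\Big|\int_\Sigma h*K_e-\int_\Sigma h\Big|\le C(r^3+w^2).
$$

The function $h$ is bounded and Lipschitz on $T$, so $\int_Th^2\le C|\int_Th|+Cr^3$. With (A.1), this yields

$$
\int_Th^2\le C\Big(r\eta+r^3+w^2+\int_\Sigma|h*K_e|\Big). \tag{A.2}
$$

On each line parallel to $e$, keep one segment $\Sigma$ for each such $T$. Their centres are at least $200r$ apart, so they have bounded overlap, and they lie in $\Gamma^{203r}$. Their number is at most the number of intersections of the line with $\Gamma$. The integral of that number over parallel lines is at most the length of $\Gamma$.

Summing (A.2) and integrating over the lines proves (3.1) for the integral of $h^2$ over non-exceptional points.

*Step 3: filling the holes.* Take a disc from Step 1, with centre $x_0$. Because there are at most $C$ discs, the pigeonhole principle gives a radius $a\le Cr$, at least that of the disc, such that the annulus $A=\{a<|x-x_0|<200a\}$ has no exceptional point.

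At most four curves meet $D=\{|x-x_0|<200a\}$. On $D$, replace their signed distances by first-order Taylor polynomials at $x_0$, and replace each $f_j$ by its value at $x_0$. This changes $h$ into a function $\bar h$ that is a constant plus at most four multiples of half-plane indicators. The change is $O(r)$ outside strips of width $O(r^2)$, so $\int_D(h-\bar h)^2\le Cr^3$.

Choose $v_i$ parallel to the $i$th boundary line with $|v_i|=3^ia$, for $i\le4$. Use arbitrary directions if there are fewer than four lines. The product of the four corresponding difference operators annihilates $\bar h$. Hence

$$
\bar h(x)=\sum_{\emptyset\ne P\subset\{1,2,3,4\}}(-1)^{|P|+1}\bar h\Big(x+\sum_{i\in P}v_i\Big).
$$

Every shift has length between $3a$ and $120a$. For $|x-x_0|\le a$, all the shifted points therefore lie in $A$. It follows that

$$
\int_{|x-x_0|\le a}h^2\le C\int_Ah^2+Cr^3.
$$

Sum over the discs and apply Step 2. ∎

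### Proof of Lemma 3.3

Each set in the union (2.4) has at most $60L/r+1$ elements, and there are at most $3\log N$ sets. This gives the bound $L^2/r$.

Put $h=u-u'$ and $v=(h*K_e)(x+\cdot)$. Then $\|v\|_1\le C$, and $v$ is supported in the centred disc of radius 4. Fourier inversion gives

$$
v(0)=\frac1{4\pi^2}\int_0^\infty\sigma\int_0^{2\pi}\hat v(\sigma\theta)\,d\theta\,d\sigma .
$$

By (2.2), $\hat K_e$ is negligible outside $\Pi_e$, both uniformly and in integral. We may therefore restrict the outer integral to $\sigma\le9L/w$.

As a function of the angle, $\hat v(\sigma\theta)$ is entire and periodic. It is bounded by $C\exp(5\sigma)$ when the imaginary part of the angle is at most one in absolute value. Its $n$th Fourier coefficient is thus at most $C\exp(5\sigma-|n|)$. The trapezoidal rule with $2q$ nodes consequently has error at most $C\exp(5\sigma-2q)$. This is negligible, since $q(\sigma)\ge\max\{5\sigma,L\}$ in both designs.

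Apply this rule, discard the nodes outside $\Pi_e$, and combine opposite directions. In the graded case, every remaining node belongs to (2.4). Indeed, either $q<10\sigma$, which gives $|\theta\cdot e|\le60L/(rq)$, or $q<2L$, which makes that inequality automatic.

By (2.3), the resulting expression is $\sum_k(R_{\theta_k}h*\psi_k)(\theta_k\cdot x)=S_e(u')(x)-S_e(u)(x)$. ∎

### Proof of Lemma 3.4

We first prove a general bound. Suppose that at most $N^{1/4}$ given views have a common dose $I\ge N^{3/4}/2$, and that $\sum_k\|\psi_k'\|_\infty\le N^2$. Then, outside an event of negligible probability,

$$
\|S(u^*)\|_\infty\le CL\Big(\frac1I\sum_k\|\psi_k\|_2^2\Big)^{1/2}+CN^{-2/3}\sum_k\|\psi_k\|_\infty+\frac CN. \tag{A.3}
$$

A bin count $y$ has mean $\mu\asymp I\tau\ge cN^{1/12}$. On that bin, put $z_k=\log(I\tau/\mu)$. This value lies between the extreme values of $R_{\theta_k}u^*$ on the bin. The variation of $R_{\theta_k}u^*$ is bounded by that of $u^*$, so

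$$
\|z_k-R_{\theta_k}u^*\|_1\le C\tau .
$$

Differentiation in $\mu$ gives

$$
\mathbb E\sum_{i=1}^y\frac1i=\int_0^\mu\frac{1-\exp(-t)}t\,dt=\gamma_E+\log\mu+\int_\mu^\infty\frac{\exp(-t)}t\,dt .
$$

Thus $Z_k-z_k$ has negligible mean.

The event $|y-\mu|\le\sqrt{\mu L}$ fails with probability at most $2\exp(-L/3)$. On this event, $|Z_k-z_k|\le C\sqrt{L/(I\tau)}$. Set $Z_k-z_k$ to zero on the bins where the event fails. The truncated variables are independent. Their means remain negligible by the Cauchy–Schwarz inequality, and they agree with the original variables outside an event of negligible probability.

At a fixed $x$, their coefficients in (2.1) have squared sum at most $\tau\sum_k\|\psi_k\|_2^2$. Hoeffding's inequality gives (A.3) at this $x$, with failure probability $2\exp(-L)$. When no truncation occurs, the score is $CN^2$-Lipschitz in $x$. A union bound over a grid of mesh $N^{-3}$ proves (A.3).

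For the graded design, $|\hat\psi_k|\le C$. At most $61L/r$ filters are nonzero at any frequency, and all vanish beyond $9L/w$. Both sums in (A.3) are therefore at most $CL^2/(rw)$, while $I\ge Nr/(2L^2)$.

For the equispaced design, $|\hat\psi_k|\le CL/(rm)$. The two sums are at most $CL^3/(r^3m)$ and $CL^2/r^2$, while $I=N/m$.

In both cases $w\ge N^{-1/5}$ and the derivative condition holds. Hence (A.3) is at most

$$
CL^3(Nr^2w)^{-1/2}+\frac{CL^2N^{-2/3}}{rw}+\frac CN\le\frac{CL^3w^2}r\le\frac\lambda2 .
$$

For the second round, condition on the first. By (2.2), $\|R_\theta\Psi_e\|_2^2+\|R_\theta\Psi_e\|_\infty\le CW$ and $\|(R_\theta\Psi_e)'\|_\infty\le CW^2$. Since $\varepsilon\ge N^{-1/5}$, (A.3) is at most $CL^{3/2}\varepsilon^2\le\lambda'/2$. ∎

### Proof of Lemma 3.5

Suppose that $x_0\in\Gamma(u)$ is at distance at least $d$ from $\Gamma(u')$. It suffices to show $\|u-u'\|_2^2\ge cd^{3/2}$ for $d\le d_0$. We choose a small constant $\delta$ first, and then $d_0$.

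Parametrize the curve through $x_0$ by arclength $s$, with $|s|\le\ell=\sqrt{\delta d}$. At most three other curves of the two images pass within $\rho/4$ of $x_0$. Along our arc, the signed distance to any of them is $a+bs+O(\delta d)$.

For a curve of $u'$, we have $|a|\ge d$. For a curve of $u$, Condition (II) gives $|b|\ge c$. In either case, if the distance is at most $2\delta d$ somewhere on the arc, then $|b|\ell\ge d/2$. The set of such $s$ therefore has length at most $C\delta\ell$.

For small $\delta$, at least half of the arc is thus more than $2\delta d$ from all other curves. At each such point, consider the normal segment of half-length $\delta d$. Along it, $u-u'$ is Lipschitz except for one jump, of size at least $\rho$ by Condition (III). The integral of $(u-u')^2$ along the segment is at least $cd$. Integration in $s$ gives $cd^{3/2}$. ∎

### Proof of Lemma 3.6

We may assume that $U$ is nonempty. Put $\ell(\theta)=\|R_\theta1_U\|_\infty$ and $U'=U^\varepsilon$. A line moved sideways by at most $\varepsilon$ meets $U'$ in at least the length in which it met $U$. Hence

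$$
\varepsilon\int_0^\pi\ell(\theta)^2d\theta\le\int_0^\pi\|R_\theta1_{U'}\|_2^2\,d\theta
=\iint_{U'\times U'}\frac{dx\,dy}{|x-y|}\le C\varepsilon^2\log N .
$$

The last step holds because $U'$ meets any disc of radius $t$ in area at most $C\min\{t^2,\varepsilon t\}$. Thus $\int\ell\le C\sqrt{\varepsilon\log N}$.

On $L^2(U)$, define the quadratic forms

$$
Q_\theta(g)=\int_{-W}^W|\hat g(\sigma\theta)|^2|\sigma|\,d\sigma,\qquad Q=\int_0^\pi Q_\theta\,d\theta .
$$

The form $Q$ is the left side of (3.2), and its norm is at most $4\pi^2$. By Plancherel's identity and the Cauchy–Schwarz inequality,

$$
Q_\theta(g)\le2\pi W\|R_\theta g\|_2^2\le2\pi W\ell(\theta)\|g\|_2^2. \tag{A.4}
$$

Draw the directions independently with density $p=1/(2\pi)+\ell/(2\int\ell)$. The forms $Q_{\theta_k}/p(\theta_k)$ are nonnegative and have mean $Q$. Their norms are at most $M=CW\sqrt{\varepsilon\log N}$.

Partition $U$ into at most $N^{11}$ cells of diameter at most $N^{-5}$. Since $W\le N$, averaging $g$ over these cells changes $Q(g)$ and each $Q_\theta(g)$ by at most $CN^{-2}\|g\|_2^2$. It therefore suffices to consider step functions.

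We use the matrix Bernstein inequality [19, Theorem 1.4]. For independent centred symmetric $n\times n$ matrices with $\|X_k\|\le M$ and $V=\|\sum\mathbb EX_k^2\|$, it states that

$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum X_k\Big)\ge t\Big\}\le n\exp\Big(-\frac{t^2/2}{V+Mt/3}\Big).
$$

Take $X_k=Q-Q_{\theta_k}/p(\theta_k)$, for which $V\le4\pi^2Mm_2$, and take $t=m_2/2$. The bound is $N^{11}\exp(-cm_2/M)$. This is less than one, because $m_2\ge L^3\varepsilon^{-1/2}$.

Consequently there are directions for which

$$
Q(g)\le\|g\|_2^2+\frac1{m_2}\sum_k\frac{Q_{\theta_k}(g)}{p(\theta_k)}\quad\text{for all }g\in L^2(U).
$$

Now use $p\ge1/(2\pi)$ and the first inequality in (A.4). ∎

### Proof of Theorem 3.7

The classes are uniformly bounded. The claims are therefore immediate if $r>L^{-7}$, and events of negligible probability can be ignored.

Work on the event of Lemma 3.4. The scores are continuous in $u$ for the $L^2$ topology, so each selection finds an image that meets its constraints.

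Let $u,u'\in\mathcal F_0$ both satisfy (2.5), with difference $h$ and combined edge set $\Gamma$. Lemma 3.3 gives $\|h*K_e\|_\infty\le3\lambda$. Outside $\Gamma^{3r}$, Taylor's formula gives $|h-h*K_e|\le Cr^2$. Since $r^{3/2}\le w\le r$, Theorem 3.2 yields

$$
|h|\le C\lambda\ \text{ outside }\Gamma^{3r},\qquad \|h\|_2^2\le C(\lambda^2+r\lambda)\le CL^8w^2. \tag{A.5}
$$

Substituting the values of $w$ proves (i) and (ii).

For (iii), apply (A.5) to each pair among $\tilde u,\hat u,u^*$. By Lemma 3.5, each of their edge sets lies within $C(L^8r^3)^{2/3}\le\varepsilon$ of the other two. From now on, let $h=\hat u-u^*$ and $\Gamma=\Gamma(\hat u)\cup\Gamma(u^*)$. Note that $\varepsilon\le r/L$.

*Step 1: outside the tube.* Let $x\notin\tilde\Gamma^\varepsilon$. At most two curves of $\tilde u$ pass within $\rho/4$ of $x$. By Condition (II), there is a segment of length $c$ starting at $x$ along which the distance to each of them increases at rate at least $c$. This segment avoids $\Gamma$.

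Its points at distances $Cr$ and $2Cr$ from $x$ lie outside $\Gamma^{3r}$. Linear extrapolation from these points, with (A.5), gives $|h(x)|\le C(\lambda+r^2)$. Since $\lambda=L^4r^2$,

$$
|h|\le\varepsilon\quad\text{outside }\tilde\Gamma^\varepsilon. \tag{A.6}
$$

*Step 2: the second score.* Fix $e$, and put $v=h*\Psi_e$ and $g=v1_U$. The kernel $\Psi_e$ is even, has integral zero, and is supported within radius $42\varepsilon$. Hence $\|v-g\|_\infty\le C\varepsilon^2$.

For the second-round directions, write $[g,v]=m_2^{-1}\sum_k\langle R_{\theta_k}g,R_{\theta_k}v\rangle$ and $[g]^2=[g,g]$. By (2.6),

$$
[g,v]=\int g\,\{S'_e(u^*)-S'_e(\hat u)\}\le2\lambda'\|g\|_1\le C\lambda'\sqrt\varepsilon\,\|g\|_2 .
$$

Since $[g-v]\le C\varepsilon^2$, it follows that $[g]^2\le C\lambda'\sqrt\varepsilon\|g\|_2+C\varepsilon^4$.

By (2.2), $\hat v$ has negligible $L^2$ norm outside $|\xi|\le W$. The square root of the left side of (3.2) is therefore at least $2\pi\|g\|_2-C\varepsilon^2$. Lemma 3.6 gives $\|g\|_2^2\le CW[g]^2+C\varepsilon^4$. Combining the two bounds,

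$$
\|g\|_2\le CW\lambda'\sqrt\varepsilon+C\sqrt W\varepsilon^2\le CL^3\varepsilon^{3/2}. \tag{A.7}
$$

*Step 3: inside the tube.* Put $z=(h1_{\tilde\Gamma^\varepsilon})*K'_e$, which is supported in $\tilde\Gamma^{3\varepsilon}$. In any disc of radius $40\varepsilon$, this set is covered by two strips of width $7\varepsilon$. It occupies less than a quarter of the disc, so the Cauchy–Schwarz inequality gives $\|z*\chi\|_2\le\|z\|_2/2$.

The function $z-z*\chi$ is supported in $U$. By (A.6), it differs from $g$ there by at most $C\varepsilon$. Thus (A.7) gives $\|z\|_2\le CL^3\varepsilon^{3/2}$. Using (A.6) again,

$$
\int_{\Gamma^{203\varepsilon}}|h*K'_e|\le\|z\|_1+C\varepsilon^2\le CL^3\varepsilon^2 .
$$

Finally, apply Theorem 3.2 with both scales and $\eta$ equal to $\varepsilon$. Its hypothesis follows from (A.6), because $\tilde\Gamma^\varepsilon\subset\Gamma^{2\varepsilon}$. We obtain $\|h\|_2^2\le CL^3\varepsilon^2=CL^{15}r^4$, which proves (iii). ∎

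### Proof of Theorem 4.1

Every set below is a small $C^2$ perturbation of a fixed smooth set, up to rotation. Its indicator belongs to $\mathcal F$ when $\rho_0$ is small enough.

*Step 1: equispaced views.* In polar coordinates $(\varrho,\varphi)$, put

$$
B_\pm=\{\varrho<\tfrac12\pm cm^{-2}\sin(m\varphi)\}.
$$

Reflection in the line of angle $\pi k/m$ exchanges these sets and preserves $x\cdot\theta_k$. Their indicators therefore give identically distributed data. Their squared distance is at least $cm^{-2}$, which proves the first bound.

*Step 2: a missed direction.* For a direction $\theta_0$, let $G$ be the set of directions at angular distance at least $\pi/(4m)$ from it. For any law of $m$ views, averaging over $\theta_0$ shows that we can choose $\theta_0$ so that all views lie in $G$ with probability at least $1/2$.

Suppose this holds under $u_0$, and that $\|R_\theta(u_1-u_0)\|_{L^1[-1,1]}$ is uniformly negligible for $\theta\in G$. Two Poisson processes can be coupled to differ with probability at most the $L^1$ distance between their intensities. Coupling successive views makes all observations under $u_0$ and $u_1$ agree with probability at least $1/3$. Every estimator then has

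$$
\max_{i=0,1}\mathbb E_{u_i}\|\hat u-u_i\|_2^2\ge c\|u_1-u_0\|_2^2. \tag{A.8}
$$

Let $\zeta$ be a fixed smooth cutoff, supported in the unit disc and equal to one on $|x|\le1/2$.

*Step 3: adaptive views.* Take $u_0=0$, and choose $\theta_0$ for the law of the views under $u_0$. With $b=mL$, put

$$
u_1(x)=cb^{-2}\zeta(x)\exp(-L|x|^2)\cos(b\,\theta_0\cdot x).
$$

Then $u_1\in\mathcal F$ and $\|u_1\|_2^2\ge cb^{-4}/L$.

Removing $\zeta$ changes $u_1$ negligibly in $L^1$. Its Fourier transform then becomes a multiple of $\sum_\pm\exp\{-|\xi\pm b\theta_0|^2/(4L)\}$. For $\theta\in G$, the line $\mathbb R\theta$ is at distance at least $L/2$ from $\pm b\theta_0$. So $R_\theta u_1$ is negligible in $L^1[-1,1]$, and (A.8) gives $\mathcal R_{\rm ad}\ge cL^{-5}m^{-4}$.

*Step 4: fixed views.* Now the law of the views does not depend on the image, so we can choose $\theta_0$ first. Use coordinates $(s,t)$ with the $t$-axis along $\theta_0$. Let $u_0=1_{B_0}$, where $B_0$ is a fixed smooth convex set in $\{|x|<1/2,\ t<0\}$ whose boundary contains $[-1/8,1/8]\times\{0\}$. Put

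$$
b=mL^2,\qquad a=cb^{-3},\qquad F(s)=a\exp(-Ls^2),\qquad E=\{0<t<F(s)\}.
$$

Choose a real kernel $\kappa$ with $\hat\kappa=1$ on $[-1,1]$ and $|\kappa^{(j)}(t)|\le C\exp(-c\sqrt{|t|})$ for $j\le2$. The inverse transform of an even Gevrey cutoff of order two has these properties. Define

$$
g(s,t)=\int_0^{F(s)}b\,\kappa\{b(t-z)\}\,dz .
$$

Differentiation gives $\|g\|_\infty\le Cab$ and $\|g\|_{C^2}\le Cab^3$.

Obtain $B_1$ by raising the flat side of $B_0$ to the height $F(s)\zeta(8s,0)$, and put $u_1=1_{B_1}-\zeta g$. If the constant in $a$ is small, then $u_1\in\mathcal F$ and $|g|\le1/2$. Hence $\|u_1-u_0\|_2^2\ge ca/\sqrt L$. Moreover, $u_1-u_0$ differs from $1_E-g$ negligibly in $L^1$.

The Fourier transform of $1_E-g$ is $\{1-\hat\kappa(\xi_2/b)\}\widehat{1_E}(\xi)$, where

$$
\widehat{1_E}(\xi)=\int\exp(-i\xi_1s)\int_0^{F(s)}\exp(-i\xi_2t)\,dt\,ds .
$$

The integrand is entire in $s$. Shifting the contour by $-i\,\mathrm{sign}(\xi_1)/\sqrt L$ gives

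$$
|\widehat{1_E}(\xi)|\le C\exp\{-|\xi_1|/\sqrt L+3a|\xi_2|\}.
$$

For $\xi=\sigma\theta$ with $\theta\in G$, we have $|\xi_1|\ge|\sigma|/(2m)$. On this line, the transform of $1_E-g$ vanishes for $|\sigma|\le b$. For $|\sigma|>b$, it is at most $C\exp\{-|\sigma|/(4m\sqrt L)\}$. Thus $R_\theta(1_E-g)$ is uniformly negligible, and (A.8) gives $\mathcal R_{\rm fix}\ge cL^{-7}m^{-3}$.

*Step 5: the dose.* Place $n$ disjoint smooth bumps $D_1,\dots,D_n$ on the centred circle of radius $1/2$, at equispaced polar angles $\varphi_l$. Give them width $c/n$ and height $c/n^2$. For $\alpha\in\{0,1\}^n$, let $u_\alpha$ be the indicator of the disc together with the bumps selected by $\alpha$.

Each bump has area of order $n^{-3}$ and lies in a tangential rectangle with sides $C/n$ and $C/n^2$. Bounding the squared norm of a projection by area times longest chord gives, for every $\theta$,

$$
\sum_l\|R_\theta1_{D_l}\|_2^2\le\frac C{n^3}\sum_l\min\Big\{\frac1n,\frac1{n^2|\sin(\theta-\varphi_l)|}\Big\}\le\frac{C\log n}{n^4}.
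$$

Let $P_\alpha$ be the law of the data under an adaptive design, and let $\alpha^l$ be $\alpha$ with coordinate $l$ changed. The chain rule for the Kullback–Leibler divergence and (1.1) give

$$
\frac1n\sum_l\mathrm{KL}(P_\alpha,P_{\alpha^l})\le\frac Cn\,\mathbb E_\alpha\sum_kI_k\sum_l\|R_{\theta_k}1_{D_l}\|_2^2\le\frac{CN\log n}{n^5}.
$$

Take $n$ to be a large multiple of $(N\log N)^{1/5}$. By Pinsker's and Jensen's inequalities, the total variation distance between $P_\alpha$ and $P_{\alpha^l}$, averaged over $\alpha$ and $l$, is at most $1/2$.

We finish with Assouad's argument [20]. Estimate $\alpha_l$ by whichever of the constants 0 and 1 is closer to $\hat u$ in $L^2(D_l)$. The average error probability is at least $1/4$, and each error costs at least $|D_l|/4$ in squared loss. Thus $\mathcal R_{\rm ad}\ge cn^{-2}\ge c(N\log N)^{-2/5}$. ∎
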